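# Hardness of noisy 3-XOR implies an information-computation gap in the hypergraph stochastic block model with large hyperedges and large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $r$-uniform hypergraph stochastic block model (HSBM) with two balanced communities, constant expected degree $d$ and strength $\lambda$, efficient weak recovery is known above the Kesten-Stigum (KS) threshold $d\lambda^2=\frac1{r-1}$. Gu and Pandey showed that for large $d$, exhaustive search succeeds once $d\lambda^2$ is of order $r2^{-r}$. This suggests an information-computation gap.

We derive such a gap from a standard average-case assumption: for some constant noise rate, random noisy 3-XOR with linearly many equations cannot be distinguished from pure noise in polynomial time. Under this assumption, for every $r\ge3$ and every large enough constant $d$, neither weak recovery nor testing is possible in polynomial time when $d\lambda^2\le cr^{-8}$, where $c>0$ is an absolute constant. The result covers both assortative and disassortative models. Thus, for large $d$, efficient algorithms improve on the KS threshold by at most a factor $O(r^7)$. For large $r$ and $d$, the computational threshold exceeds the information-theoretic one by a factor $2^{r+O(\log r)}$. The proof is an unconditional polynomial-time reduction that preserves the number of variables.

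## 1 Introduction

### 1.1 Hypergraph stochastic block model

Fix $r\ge3$ and $a,b\ge0$. In the model $\mathrm{HSBM}(n,r,a,b)$, the vertices $i\in[n]$ carry independent uniform labels $X_i\in\{\pm1\}$. Given the labels, the $r$-subsets of $[n]$ become hyperedges independently. The probability is $a/\binom n{r-1}$ for monochromatic subsets and $b/\binom n{r-1}$ for the others. The degree and strength parameters are
$$d=\frac{a+(2^{r-1}-1)b}{2^{r-1}},\qquad \lambda=\frac{a-b}{a+(2^{r-1}-1)b}.$$
All parameters stay fixed as $n\to\infty$.

An estimator $\widehat X\in\{\pm1\}^n$ achieves *weak recovery* if $|\langle\widehat X,X\rangle|\ge\epsilon n$ with probability $1-o(1)$, for some constant $\epsilon>0$. An algorithm achieves *testing* if it distinguishes the model from the Erdős-Rényi model $\mathrm{HSBM}(n,r,d,d)$ with error probability $o(1)$.

[ACKZ15] predicted a transition at the KS threshold $(r-1)d\lambda^2=1$, and [PZ21, SZ22] gave polynomial-time weak recovery algorithms above it. For $r\le4$, weak recovery is impossible below it [GP23, Gu26]. For $r\ge7$ and large $d$, [GP24] achieved weak recovery below it by exhaustive search, with a margin that grows exponentially in $r$. This leaves the question of whether exhaustive search can be replaced by an efficient algorithm.

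Evidence against this comes from low-degree lower bounds for testing [Kun24], which concern a restricted class of algorithms. To our knowledge, no reduction from a standard hard problem to this model was known. We give one from noisy 3-XOR, also known as 3-sparse learning parity with noise.

An *$h$-XOR sample* with secret $s\in\{\pm1\}^n$ and bias $\beta$ consists of independent uniform indices $i_1,\dots,i_h\in[n]$ and a sign $y$ with conditional mean $\beta s_{i_1}\cdots s_{i_h}$. Let $\mathrm{XOR}(n,K,\beta)$ denote $Kn$ independent 3-XOR samples with a common uniformly random secret.

**Condition 1** (Hardness of noisy 3-XOR at bias $\beta$). For every constant $K$, no randomized polynomial-time algorithm distinguishes $\mathrm{XOR}(n,K,\beta)$ from $\mathrm{XOR}(n,K,0)$ with error probability $o(1)$.

Assumptions of this kind go back to [Fei02, Ale03]. The problem is commonly conjectured to be hard for every $\beta<1$, even with $n^{3/2-\epsilon}$ samples; see [ABW10, FPV15]. We need only one value of $\beta$ and linearly many samples.

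**Theorem 2** (Hardness within a polynomial factor of KS). *There is an absolute constant $c>0$ with the following property. Assume Condition 1 for some $\beta\in(0,1)$. If $r\ge3$ and*
$$d\ge(2/\beta)^{2r},\qquad d\lambda^2\le cr^{-8},$$
*then no randomized polynomial-time algorithm achieves testing or weak recovery for $\mathrm{HSBM}(n,r,a,b)$.*

**Corollary 3** (Information-computation gap). *Assume Condition 1 for some $\beta\in(0,1)$. There is an absolute constant $r_0$ such that the following hold for $r\ge r_0$, $d\ge d_0(r,\beta)$, and either sign of $\lambda$.*

1. *On the non-empty interval $3r2^{-r}\le d\lambda^2\le cr^{-8}$, weak recovery is possible, but not in polynomial time.*
2. *Let $w_{\rm stat}$ be the infimum of the values of $d\lambda^2$ at which weak recovery is possible, and define $w_{\rm comp}$ likewise for polynomial time. Then*
$$\frac{c\,2^r}{3r^9}\le\frac{w_{\rm comp}}{w_{\rm stat}}\le\frac{2^{r-1}}{r-1}.$$

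Table 1 shows the resulting picture. Our hardness result does not reach the KS threshold itself, and it does not establish a gap for $r<r_0$.

| Range of $d\lambda^2$ | Weak recovery | Reference |
|---|---|---|
| at most $2^{1-r}$ | impossible | [GP24] |
| from $3r2^{-r}$ to $cr^{-8}$ | possible; hard under Condition 1 | [GP24]; Theorem 2 |
| from $cr^{-8}$ to $\frac1{r-1}$ | possible; complexity not settled here | [GP24] |
| above $\frac1{r-1}$ | possible in polynomial time | [PZ21, SZ22] |

*Table 1: Weak recovery for $r\ge r_0$ and large $d$.*

### 1.2 Reduction from noisy 3-XOR

The reduction works for a general flip-invariant weight function. Let
$$\Psi(x)=\sum_{\emptyset\ne S\subseteq[r],\ |S|\text{ even}}\widehat\Psi(S)\,x_S,\qquad x_S=\prod_{k\in S}x_k,\qquad|\widehat\Psi(S)|\le1.$$
Put $\Delta=d/r$ and $\rho=\Delta n^{1-r}$. Under $\mathbb P_1$, the vector $X$ is uniform, and given $X$, the observation $G$ is a Poisson process on $[n]^r$ with intensity $\rho(1+\lambda\Psi(X_I))$ at the tuple $I$. Under $\mathbb P_0$, the intensity is $\rho$ everywhere.

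When all $\widehat\Psi(S)=1$, we have $\Psi(x)=2^{r-1}\mathbf 1\{x_1=\dots=x_r\}-1$, and $\mathbb P_1$ is a Poisson version of the HSBM.

We say a sequence of laws is *contiguous to* $\mathbb P_\iota$ if it gives probability $o(1)$ to all events of $\mathbb P_\iota$-probability $o(1)$.

**Theorem 4** (Reduction). *There is an absolute constant $c>0$ with the following property. Let $r\ge3$ and $\beta\in(0,1)$, and suppose that*
$$d\lambda^2\le cr^{-8},\qquad 0<|\lambda|\le\frac{(\beta/2)^r}{18r^4}.\tag{1}$$
*Then there are a constant $K$ and a randomized polynomial-time map that sends $\mathrm{XOR}(n,K,\beta)$ to a law contiguous to $\mathbb P_1$, and $\mathrm{XOR}(n,K,0)$ to a law contiguous to $\mathbb P_0$.*

We now describe the proof. The parities of order at least three in $\Psi$ can be produced from XOR samples, following the familiar link between constraints and their Fourier terms [Fei02, FPV15]. The difficulty lies in the parities of order two. An ample supply of these would give away the secret, so we cannot expect to extract them from a hard instance.

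The reduction therefore chooses some labels itself, at most $n/r$ of them. We call these *revealed*. The other labels are *hidden* and equal the corresponding bits of the secret. It remains to produce the terms of order one and two in the hidden labels.

For order two, reveal each label with probability $p$. Let $w_i=X_i/p$ when $i$ is revealed and $w_i=0$ otherwise. In the identity
$$X_1X_2-(X_1-w_1)(X_2-w_2)=X_1w_2+w_1X_2-w_1w_2,$$
the right side has order one in the unknown labels. The subtracted product has two factors that are centered given $X$, so it acts as a second planted signal below its own detection threshold. This is a form of quiet planting [KZ09]. We make such a replacement in every term of order two.

For order one, the reduction generates weak noisy copies of each label, which we call *hints*. Hints bias the labels, whereas the secret is uniform. We remove the bias by revealing a few more labels, using the standard fact that a weak binary channel is a degraded erasure channel [RU08].

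This creates a circular dependence. The revealed set determines how the hints are used, and the hints determine the revealed set. The main work is to show that the dependence costs only a bounded factor in the second moment of the likelihood ratio. The second moment method is the usual route to contiguity in block models [MNS15, BMNN16]. To apply it here, we write the output law as a complex-weighted mixture of Poisson processes, with weights that factor over the vertices.

### 1.3 Organization

Section 2 constructs the reduction and proves Theorem 4. Section 3 deduces Theorem 2 and Corollary 3. Appendix A proves the lemmas deferred from Section 2, and Appendix B discusses related work and open questions.

## 2 The reduction

### 2.1 Preliminaries

Assume (1) throughout. The letter $C$ denotes absolute constants, independent of $c,r,d,\lambda,\beta$ and $n$. We take $c$ small compared with all of them. The index $\iota$ equals $1$ when the input has bias $\beta$, and $0$ when it has bias $0$.

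As usual, the fixed parameters are taken to be efficiently computable. Rounding all probabilities to $O(\log n)$ bits changes the output law by $o(1)$ in total variation.

For a Poisson process $G$ with intensity $\Lambda$ on a finite set and a complex function $f$, let
$$\mathcal E(f)=e^{-\int f\,d\Lambda}\prod_{I\in G}(1+f(I)).$$
The Poisson generating function gives
$$\mathbb E[\mathcal E(f)\mathcal E(f')]=\exp\Big(\int ff'\,d\Lambda\Big).\tag{2}$$

**Lemma 5** (Higher arities). *For every constant $M$ there is a constant $K$ with the following property. From $Kn$ 3-XOR samples of bias $\iota\beta$, one can compute in polynomial time, with success probability $1-o(1)$, a list of $Mn$ $h$-XOR samples of bias $\iota\beta^{h-2}$ for each $3\le h\le r$. Given success and the secret, all these samples are independent and have the original secret.*

The proof is in Appendix A.1. The reduction uses $O(n)$ samples with probability $1-o(1)$, so we analyze it as if the supply were unlimited.

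### 2.2 Choosing the revealed labels

Let $p=\frac1{3r}$. For $0\le j\le r-1$, define
$$\alpha_j=9r^2(j+1)2^j|\lambda|,\qquad\theta_j=\operatorname{artanh}\alpha_j,\qquad\mu_j=\frac{2\Delta}{3\,j!}.$$
By (1), $\alpha_j\le\frac12$, and hence $\theta_j\le2\alpha_j$. Let
$$H(y)=\exp\Big(-\frac{(y+p)^2}{2p}\Big).$$

The reduction does the following independently for each vertex $i$.

1. Draw a uniform provisional label $X_i^\circ$.
2. For each $j$ and $z\in\{\pm1\}$, create $\operatorname{Pois}(\mu_j(1+z\alpha_jX_i^\circ)/2)$ hints of *level* $j$ and *value* $z$. Put $Y_i=X_i^\circ\sum z\theta_j$, where the sum is over the hints at $i$.
3. Choose a type $\tau_i$. With probability $p$ the type is *seed*. Otherwise it is *hidden* with probability $H(Y_i)$, and *shown* with the remaining probability.

Seeds and shown vertices are called revealed. The final label is $X_i=X_i^\circ$ if $i$ is revealed, and $X_i=s_i$ if $i$ is hidden. The reduction aborts if the fraction $u$ of revealed vertices exceeds $1/r$.

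**Lemma 6** (Inserting the secret). *The triple $(X,\text{hints},\tau)$ has the same law as $(X^\circ,\text{hints},\tau)$. Each type has probability at least $p/4$, and a vertex is revealed with probability at most $2p$. In particular, the reduction aborts with probability $o(1)$.*

The proof is in Appendix A.1. From now on we regard the hints and types as generated from $X$.

### 2.3 Generating the hyperedges

Fix a tuple $I=(i_1,\dots,i_r)$. For each position $k\in[r]$, put
$$x_k=X_{i_k},\qquad m_k=x_k\mathbf 1\{i_k\text{ is revealed}\},\qquad\varepsilon_k=1-p^{-1}\mathbf 1\{i_k\text{ is a seed}\}.$$
The reduction knows $m$ and $\varepsilon$, and $|\varepsilon_k|\le3r$. Let $j(I)$ count the revealed positions, and let $j_k$ count the revealed positions other than $k$.

Let $\Psi_{\rm hi}$ collect the terms of $\Psi(x)$ in which $S$ has at least three hidden positions. The remainder is the second-order Taylor polynomial
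$$\Psi_{\rm lo}=\Psi(m)+\sum_k(x_k-m_k)\partial_k\Psi(m)+\sum_{k<l}(x_k-m_k)(x_l-m_l)\partial_k\partial_l\Psi(m).$$
We subtract from it the correction
$$F=\sum_{k<l}\varepsilon_k\varepsilon_lx_kx_l\,\partial_k\partial_l\Psi(m).\tag{3}$$
Since $\varepsilon_kx_k=(x_k-m_k)+\varepsilon_km_k$, the quadratic terms cancel. We obtain $\Psi_{\rm lo}-F=\gamma_0+\sum_kx_k\gamma_k$, where
$$\begin{aligned}\gamma_k&=\partial_k\Psi(m)-\sum_{l\ne k}\varepsilon_lm_l\,\partial_k\partial_l\Psi(m),\\ \gamma_0&=\Psi(m)-\sum_{k<l}\varepsilon_k\varepsilon_lm_km_l\,\partial_k\partial_l\Psi(m)-\sum_km_k\gamma_k.\end{aligned}$$

All these coefficients are known to the reduction. Because $\Psi$ is multilinear, *$\gamma_k$ does not depend on the vertex in position $k$.* It changes sign when the labels in all other positions are flipped.

At a point of $\{0,\pm1\}^r$, the polynomial $\Psi$ and each of its derivatives is bounded by $2^j$, where $j$ counts the non-zero variables on which it depends. Therefore
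$$|\gamma_k|\le3r(j_k+1)2^{j_k},\qquad|\gamma_0|\le6r^42^r.$$
It follows that $|\lambda\gamma_0|\le\frac13$ and that $\kappa_k:=3r\lambda\gamma_k/\alpha_{j_k}$ lies in $[-1,1]$.

The output $G$ is the union, with multiplicity, of three collections.

**(a) Known part.** Generate a Poisson process with intensity $\rho(\frac13+\lambda\gamma_0)$.

**(b) Hint part.** Let $P_j=\binom{r-1}ju^j(1-u)^{r-1-j}$. Since $u\le1/r$, we have $j!P_j\le1$. For each hint of level $j$ and value $z$ at a vertex $i$, put $i$ in a uniformly random position $k$. Choose the other $r-1$ entries uniformly, subject to exactly $j$ of them being revealed. Accept the tuple with probability $j!P_j(1+z\kappa_k)/2$. If $P_j=0$, reject the hint.

**(c) XOR part.** Let $N=2^{r-1}-1$. For each non-empty even $S$ and each $T\subseteq S$, run $\operatorname{Pois}(2\Delta n/(3N))$ trials. Each trial draws a uniform tuple. When $|T|\ge3$, the entries in $T$ are the indices of a fresh $|T|$-XOR sample, whose sign we call $y$. Discard the tuple unless $T$ is exactly the set of hidden positions in $S$. Otherwise accept it with probability $\frac12$ if $|T|\le2$, and with probability
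$$\tfrac12\big(1+3N\lambda\widehat\Psi(S)\beta^{2-|T|}\,y\,m_{S\setminus T}\big)$$
if $|T|\ge3$. This number lies in $[0,1]$ by (1).

To analyze the output, we use a *frozen experiment*. In it, $X$ and a non-aborting $\tau$ are fixed, the hints are drawn as in step 2 without conditioning on $\tau$, and (a)–(c) are run. Define
$$\psi=1+\iota\lambda\Psi(x),\qquad D=(1-\iota)\Psi_{\rm lo}-F,\qquad\pi_{k,z}=\frac{(1+z\alpha_{j_k}x_k)(1+z\kappa_k)}{6r}.$$
Thus $\rho\psi$ is the target intensity under $\mathbb P_\iota$. Directly from the definitions,
$$\psi\ge\tfrac12,\qquad0\le\pi_{k,z}\le\tfrac1{2r},\qquad|D|\le Cr^23^{j(I)}.\tag{4}$$
For the last bound, use $\sum_k|\varepsilon_k|\le r+3rj(I)$.

**Lemma 7** (Frozen intensity). *In the frozen experiment, $G$ is a Poisson process with intensity $\rho(\psi+\lambda D)$. The points that come from a hint of value $z$ placed in position $k$ have intensity $\rho\pi_{k,z}$.*

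*Proof.* Each collection is obtained by independently marking and thinning a Poisson process. In (b), with $j=j_k$, the intensity for given $k$ and $z$ is
$$\frac{\mu_j(1+z\alpha_jx_k)}2\cdot\frac1r\cdot\frac1{n^{r-1}P_j}\cdot\frac{j!P_j(1+z\kappa_k)}2=\rho\pi_{k,z}.$$
Summing over $k$ and $z$ gives $\rho(\frac13+\lambda\sum_kx_k\gamma_k)$.

In (c), each $S$ contributes $\rho/(3N)$. It contributes a further $\rho\iota\lambda\widehat\Psi(S)x_S$ when it has at least three hidden positions. So (c) has intensity $\rho(\frac13+\iota\lambda\Psi_{\rm hi})$. Adding (a) proves the claim. ∎

### 2.4 Second moment estimates

Return to the actual reduction. Given $X$, let $L_X(G)$ be the density of the output law, restricted to the event of not aborting, with respect to the Poisson law of intensity $\rho\psi$.

Let $w$ be uniform on $\{(1,1),(-1,-1)\}$ if $\iota=1$, and uniform on $\{\pm1\}^2$ if $\iota=0$. Draw the pairs $(X_i,X_i')$ independently from $w$, and draw $G$ with intensity $\rho\psi$.

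**Proposition 8** (Bounded second moment). *For $\iota\in\{0,1\}$, the expectation $\mathbb E[L_X(G)L_{X'}(G)]$ is bounded as $n\to\infty$.*

We first give a formula for $L_X$. Let $\mathcal N$ be the standard Gaussian measure and let $\chi(g)=\mathbb Ee^{\mathrm igY_1/\sqrt p}$. Define complex measures on $\mathbb R$ by
$$\nu_{\rm seed}=p\delta_0,\qquad\nu_{\rm hidden}(dg)=(1-p)e^{\mathrm ig\sqrt p}\chi(g)\,\mathcal N(dg),\qquad\nu_{\rm shown}=(1-p)\delta_0-\nu_{\rm hidden}.$$
The total mass of $\nu_\tau$ is the probability $P(\tau)$ of type $\tau$. Moreover,
$$|\nu_\tau|\le\delta_0+\mathcal N,\qquad\sum_\tau\nu_\tau=\delta_0.\tag{5}$$
Put $\varphi_j(g)=e^{\mathrm i\theta_jg/\sqrt p}-1$. Given $X$, $\tau$ and $g_1,\dots,g_n\in\mathbb R$, define
$$h_k(I)=\sum_z\pi_{k,z}\,\varphi_{j_k}(zx_kg_{i_k}),\qquad f(I)=\frac{\lambda D+\sum_kh_k(I)}{\psi}.\tag{6}$$

**Lemma 9** (Complex mixture). *With $\mathcal E$ taken relative to the intensity $\rho\psi$,*
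$$L_X=\sum_{\tau\text{ non-aborting}}\int\mathcal E(f)\prod_i\nu_{\tau_i}(dg_i).$$

The proof is in Appendix A.2.

We use primes for the objects attached to $X'$. The *state* of a vertex is $\sigma_i=(X_i,X_i',\tau_i,\tau_i')$, where the label pair lies in the support of $w$. There are at most 36 states. Let $\mathcal T$ be the convex set of laws on states under which each of $\tau$ and $\tau'$ is revealed with probability at most $1/r$. By Lemma 9 and (2),
$$\mathbb E[L_XL_{X'}]=\sum_{\sigma_1,\dots,\sigma_n}\int\exp\Big(\rho\sum_I\psi ff'\Big)\prod_iw(X_i,X_i')\,\nu_{\tau_i}(dg_i)\,\nu_{\tau_i'}(dg_i').\tag{7}$$
The sum is over sequences whose empirical law $t$ belongs to $\mathcal T$.

Call a function of one vertex's variables $(\sigma,g,g')$ *invisible* if it is a sum of two functions:

- one that does not depend on $\tau$ and vanishes at $g=0$;
- one that does not depend on $\tau'$ and vanishes at $g'=0$.

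By (5), integrating a bounded invisible function against $\nu_\tau\otimes\nu_{\tau'}$ and summing over both types gives zero. This is the cancellation that controls the circular dependence.

**Lemma 10** (Structure of the exponent). *The exponent in (7) equals*
$$\begin{aligned}nQ_t&+\sum_i\big[A_t(\sigma_i,g_i)+A'_t(\sigma_i,g_i')+B_t(\sigma_i,g_i,g_i')\big]\\&+\frac1n\sum_{e=1}^Mb_{t,e}\Big(\sum_iU_e(\sigma_i,g_i)\Big)\Big(\sum_iU'_e(\sigma_i,g_i')\Big).\end{aligned}$$
*Here $M$ depends only on $r$, the numbers $Q_t$ and $b_{t,e}$ are real, and the functions $A_t,A'_t,B_t,U_e,U'_e$ are bounded and invisible. They are defined for all $t\in\mathcal T$ and satisfy the following.*

1. *$B_t$ depends on neither type. Also $|B_t|\le Ccr^{-5}|gg'|$ and $|B_t-B_{\tilde t}|\le Ccr^{-4}\|t-\tilde t\|_1|gg'|$.*
2. *$|U_e|\le|g|$, $|U'_e|\le|g'|$, and $\sum_e|b_{t,e}|\le Ccr^{-4}$.*
3. *There is $t^*\in\mathcal T$, independent of $n$, such that for every state $\sigma$,*
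$$t^*(\sigma)=w(X,X')\iint e^{B_{t^*}}\,d\nu_\tau\,d\nu_{\tau'}\ge r^{-2}/C.$$
4. *With $\eta=\|t-t^*\|_1$, we have $|Q_t|\le Cc\eta^2$, $|A_t|\le Ccr^{-2}\eta|g|$, and $|A'_t|\le Ccr^{-2}\eta|g'|$.*

The proof is in Appendix A.3. We also need an elementary inequality, proved in Appendix A.1.

**Lemma 11.** *Let $v,z\in\mathbb C$ and $y\ge|z|^2$. If $|v-1-z|\le e^y-1$, then $|v|\le\exp(\operatorname{Re}z+5y)$.*

*Proof of Proposition 8.* Fix $\sigma_1,\dots,\sigma_n$ with empirical law $t\in\mathcal T$. Let $Z=(Z_1,\dots,Z_M)$ have independent standard complex Gaussian entries. We apply the identity $e^{vv'}=\mathbb E\exp(Z_ev+\overline{Z_e}v')$ to the last sum in Lemma 10. The corresponding summand of (7) becomes $e^{nQ_t}\,\mathbb E_Z\prod_iJ(\sigma_i)$, where
$$\begin{aligned}J(\sigma)&=w(X,X')\iint e^{B_{t^*}+R}\,d\nu_\tau\,d\nu_{\tau'},\\R&=B_t-B_{t^*}+A_t+A_t'+\sum_e\sqrt{|b_{t,e}|/n}\,\big(Z_eU_e+\operatorname{sgn}(b_{t,e})\overline{Z_e}U'_e\big).\end{aligned}$$

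Put $\xi=c\eta+\sqrt{c/n}\,\|Z\|_2$. Lemma 10 and Cauchy-Schwarz give
$$|R|\le Cr^{-2}\xi(1+|g|)(1+|g'|).$$
For small $c$ they also give
$$|B_{t^*}|+|R|\le Cc|gg'|+C\xi(|g|+|g'|)\le\tfrac14(g^2+g'^2)+C\xi^2.$$

Let $J_1(\sigma)=w(X,X')\iint Re^{B_{t^*}}\,d\nu_\tau\,d\nu_{\tau'}$ be the term of first order in $R$. Using $|e^R-1-R|\le|R|^2e^{|R|}$, the domination in (5), and Lemma 10(3), we get
$$\Big|\frac{J_1(\sigma)}{t^*(\sigma)}\Big|\le C\xi,\qquad\Big|\frac{J(\sigma)}{t^*(\sigma)}-1-\frac{J_1(\sigma)}{t^*(\sigma)}\Big|\le e^{C\xi^2}-1.$$
Lemma 11 now yields
$$\prod_i|J(\sigma_i)|\le\prod_it^*(\sigma_i)\cdot\exp\Big(n\operatorname{Re}\sum_\sigma t(\sigma)\frac{J_1(\sigma)}{t^*(\sigma)}+Cn\xi^2\Big).$$

The function $R$ is invisible and $B_{t^*}$ depends on neither type, so $Re^{B_{t^*}}$ is invisible. Hence $\sum_\sigma J_1(\sigma)=0$. We may therefore replace $t$ by $t-t^*$ in the last exponent, which bounds the sum over $\sigma$ by $C\eta\xi$. Including the bound on $Q_t$, we obtain
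$$e^{nQ_t}\prod_i|J(\sigma_i)|\le\prod_it^*(\sigma_i)\cdot\exp\big(C\sqrt c\,(n\eta^2+\|Z\|_2^2)\big).$$

Sum this over all state sequences. The result is
$$\mathbb E[L_XL_{X'}]\le\mathbb E\,e^{C\sqrt c\,n\eta^2}\cdot(1-C\sqrt c)^{-M},$$
where $\eta$ is now the $\ell_1$ distance between $t^*$ and the empirical law of $n$ independent draws from it. Hoeffding's inequality, with a union bound over sets of states, gives $\mathbb P[\eta\ge y]\le2^{36}e^{-ny^2/2}$. So the right side is bounded once $C\sqrt c<\frac12$. ∎

### 2.5 Finishing the proof

*Proof of Theorem 4.* The construction runs in polynomial time, and by Lemma 5 it needs $Kn$ input samples.

Restrict its output law to the event of not aborting. For $\iota=1$, the density of $(X,G)$ with respect to $\mathbb P_1$ is $L_X$. For $\iota=0$, the density of $G$ with respect to $\mathbb P_0$ is $\mathbb E_XL_X$. In both cases the second moment of the density is the quantity in Proposition 8.

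By Cauchy-Schwarz and Lemma 6, an event $\mathcal A$ has output probability at most $O(\sqrt{\mathbb P_\iota[\mathcal A]})+o(1)$. The same bound applies to the error probability of a randomized test. ∎

## 3 Hardness of testing and weak recovery

*Proof of Theorem 2.* The case $\lambda=0$ is trivial. Otherwise take $c\le18^{-2}$, so that the assumptions imply (1). Take all $\widehat\Psi(S)=1$. By Theorem 4 and Condition 1, no polynomial-time test distinguishes $\mathbb P_1$ from $\mathbb P_0$ with error $o(1)$. We show that an algorithm for either task would give such a test.

**Testing.** Convert $G$ to a hypergraph by dropping tuples with repeated entries and forgetting order and multiplicity. Given $X$, the $r$-subsets appear independently, with probability
$$1-\exp\big(-r!\rho(1+\iota\lambda\Psi)\big)=\frac{d(1+\iota\lambda\Psi)}{\binom n{r-1}}\big(1+O(1/n)\big).$$
The numerator $d(1+\lambda\Psi)$ equals $a$ on monochromatic subsets and $b$ on the others. The squared Hellinger distance from the corresponding HSBM is therefore $O(n^r\cdot n^{1-r}\cdot n^{-2})=o(1)$. So a test for the HSBM gives a test between $\mathbb P_1$ and $\mathbb P_0$.

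**Weak recovery.** Suppose a polynomial-time estimator achieves $|\langle\widehat X,X\rangle|\ge\epsilon n$ with probability $1-o(1)$. Set aside each point of $G$ with probability $n^{-2/3}$. Given $X$, the two parts are independent. The larger part is within squared Hellinger distance $O(n\cdot n^{-4/3})=o(1)$ of the original process. Convert it to a hypergraph and compute $\widehat X$ from it.

Let $W$ be the average of $\widehat X_{i_1}\widehat X_{i_2}$ over the tuples set aside, minus $(n^{-1}\sum_i\widehat X_i)^2$. There are $\Theta(n^{1/3})$ such tuples with high probability. Under $\mathbb P_0$, we have $W\to0$ in probability.

Under $\mathbb P_1$, the average label tends to zero. So the pair $(i_1,i_2)$ has density $1+\lambda X_{i_1}X_{i_2}+o(1)$ relative to the uniform law. Hence
$$W=\lambda\big(\langle\widehat X,X\rangle/n\big)^2+o(1)$$
in probability. Comparing $|W|$ with $|\lambda|\epsilon^2/2$ gives a test with error $o(1)$. ∎

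The argument preserves $n$ and has polynomial overhead. In the range of Theorem 2, an algorithm for either task with running time $2^{o(n)}$ would therefore give one for noisy 3-XOR with $Kn$ samples, for some constant $K$.

*Proof of Corollary 3.* We use [GP24, Theorem 4]. It states that for every $\epsilon>0$ and all $d\ge d_0(r,\epsilon)$:

- weak recovery is possible if $d\lambda^2\ge\frac{2r\log2}{2^{r-1}-1}+\epsilon$;
- weak recovery is impossible if $d\lambda^2\le2^{2-r}-\epsilon$.

For $r\ge7$ and large $d$, recovery is thus possible whenever $d\lambda^2\ge3r2^{-r}$, and $w_{\rm stat}\ge2^{1-r}$. Choose $r_0\ge7$ such that $3r2^{-r}<cr^{-8}$ for all $r\ge r_0$. Theorem 2 then gives the first claim, and also $w_{\rm comp}\ge cr^{-8}$. Polynomial-time recovery for $(r-1)d\lambda^2>1$ [PZ21, SZ22] gives $w_{\rm comp}\le\frac1{r-1}$. The second claim follows. ∎

## A Deferred proofs

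### A.1 Elementary lemmas

*Proof of Lemma 5.* We cancel a shared variable, as in [BKW03]. Take $Ln$ samples of arity $h$ and $Ln$ fresh samples of arity 3, where $L\ge8$. Looking only at last indices, form as many disjoint pairs as possible, each with one sample from each list and the same last index.

From each pair, delete the shared index, concatenate the other indices, and multiply the signs. Given the last indices, the results are independent $(h+1)$-XOR samples. Their bias is the product of the two biases.

Let $N_v$ and $N'_v$ count the samples in the two lists with last index $v$. Then $\mathbb E|N_v-N'_v|\le\sqrt{2L}$. So the expected number of pairs is at least $n(L-\sqrt{L/2})\ge3Ln/4$. By bounded differences there are at least $Ln/2$ pairs with probability $1-o(1)$. Induct on $h$, using a separate batch of input samples for each target arity. ∎

*Proof of Lemma 6.* Let $\ell=\sum z\theta_j$ over the hints at a vertex. As a function of the label $x$, the likelihood of these hints is proportional to $e^{x\ell}$. The function $e^yH(y)=e^{-y^2/(2p)-p/2}$ is even. So given its hints and the event that it is hidden, a vertex has a uniform provisional label. The vertices are independent, so replacing these labels by the bits of $s$ preserves the joint law.

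By (1),
$$V:=\sum_j\mu_j\alpha_j^2\le Cd\lambda^2r^3\le Ccr^{-5}.$$
The compound Poisson variable $Y_1$ has mean $\sum_j\mu_j\alpha_j\theta_j\le2V$ and variance $\sum_j\mu_j\theta_j^2\le4V$. Since $H$ is $p^{-1/2}$-Lipschitz, for small $c$ we have
$$|\mathbb EH(Y_1)-e^{-p/2}|\le C\sqrt{V/p}\le p/8.$$
As $p\le\frac19$, the probability $(1-p)(1-\mathbb EH(Y_1))$ of being shown lies in $[p/4,p]$. The bounds on the types follow. Finally $2p<1/r$, so the law of large numbers gives the claim about aborting. ∎

*Proof of Lemma 11.* If $y\le\frac14$, then $|1+z|\ge\frac12$. Therefore
$$|v|\le|1+z|\big(1+2(e^y-1)\big)\le e^{\operatorname{Re}z+|z|^2/2+2y}.$$
If $y>\frac14$, then $|z|\le2y$, and $|v|\le|z|+e^y\le e^{|z|+y}\le e^{\operatorname{Re}z+5y}$. ∎

### A.2 The complex mixture

*Proof of Lemma 9.* Fix $X$ and a non-aborting $\tau$. The contribution of $\tau$ to the output law is the law of the frozen experiment, weighted by $\prod_i\mathbb P[\tau_i\mid Y_i]$.

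Define $\nu^\circ_\tau$ in the same way as $\nu_\tau$, but without the factor $\chi$. Since $\chi(0)=1$, we have $\nu_\tau=\chi\nu_\tau^\circ$. The identity $H(y)=\int e^{\mathrm ig(y+p)/\sqrt p}\,\mathcal N(dg)$ gives
$$\mathbb P[\tau_i\mid Y_i]=\int\prod_{\text{hints }(j,z)\text{ at }i}\big(1+\varphi_j(zX_ig_i)\big)\,\nu^\circ_{\tau_i}(dg_i).$$

Fix $g_1,\dots,g_n$. We compute the conditional expectation, given $G$, of the product over all hints in the frozen experiment. By Lemma 7 and Poisson marking, the points of $G$ have independent origins. A point $I$ comes from a hint of value $z$ in position $k$ with probability $\pi_{k,z}/(\psi+\lambda D)$. The accepted hints therefore contribute
$$\prod_{I\in G}\Big(1+\frac{\sum_kh_k(I)}{\psi+\lambda D}\Big).$$

The rejected hints form a Poisson process independent of $G$. Its intensity is that of all hints minus that of the accepted hints. So the rejected hints contribute
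$$\prod_i\chi(g_i)\cdot\exp\Big(-\rho\sum_I\sum_kh_k(I)\Big).$$

Finally, the frozen law of $G$ has density
$$\exp\Big(-\rho\sum_I\lambda D\Big)\prod_{I\in G}\frac{\psi+\lambda D}\psi$$
with respect to the Poisson law of intensity $\rho\psi$. The product of the last three displays is $\mathcal E(f)\prod_i\chi(g_i)$. Integrate against $\prod_i\nu_{\tau_i}^\circ$ and sum over $\tau$. The exchanges of integrals here and in (7) are valid because $|\varphi_j|\le2$ and the measures are finite. ∎

### A.3 Structure of the exponent

*Proof of Lemma 10.* We expand the exponent, bound its terms, and then construct $t^*$.

**Averaging bounds.** Let $\Phi$ be a function of the states in at most $r$ positions. Suppose $|\Phi|\le\Gamma\,3^{j+j'}$, where $j$ and $j'$ count the revealed positions in the two copies. Write $\Phi(t)$ for its mean when the states are independent with law $t$.

For $t\in\mathcal T$, each position contributes a factor of at most $1+16/r$ to the mean of $3^{j+j'}$. A position that is held fixed contributes at most 9. Differentiating along a segment in $\mathcal T$ thus gives
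$$\Big|\frac{d^q}{dy^q}\Phi\big(\tilde t+y(t-\tilde t)\big)\Big|\le C\,\Gamma\,r^q\|t-\tilde t\|_1^q,\qquad q=0,1,2.\tag{8}$$

Put $\bar\varphi_j=\sqrt p\,\varphi_j/\theta_j$, so that $|\bar\varphi_j(g)|\le|g|$. By (4) and (6),
$$h_k=\sum_{j=0}^{r-1}\sum_{\zeta=\pm1}\omega_{k,j,\zeta}\,\bar\varphi_j(\zeta g_{i_k}),\qquad\sum_{j,\zeta}|\omega_{k,j,\zeta}|\le C|\lambda|r^{3/2}3^{j_k}.\tag{9}$$
The real weights $\omega_{k,j,\zeta}$ depend only on the unprimed labels and types in the tuple. They do not depend on the type in position $k$.

**Expansion.** The exponent is $\Delta n$ times the average over $I\in[n]^r$ of
$$\frac1\psi\Big(\lambda D+\sum_kh_k\Big)\Big(\lambda D'+\sum_lh'_l\Big).$$
The entries of a uniform tuple are independent, and their states have law $t$. Let $\mathbb E_t$ average over all positions. Let $\mathbb E_t^{k}$ average over the positions other than $k$, with the variables in position $k$ set to $(\sigma,g,g')$. Define
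$$Q_t=\Delta\lambda^2\,\mathbb E_t\frac{DD'}\psi,\qquad A_t=\Delta\lambda\sum_k\mathbb E_t^k\frac{h_kD'}\psi,\qquad B_t=\Delta\sum_k\mathbb E_t^k\frac{h_kh_k'}\psi,$$
and define $A_t'$ symmetrically. By (9), $A_t$ and $A_t'$ are invisible. Also $B_t$ depends on neither type, and it vanishes when $g=0$ or $g'=0$.

By (8) and (9), $|B_t|\le C\Delta\lambda^2r^4|gg'|$, and the Lipschitz bound in $t$ costs one more factor of $r$. Since $\Delta\lambda^2\le cr^{-9}$, this proves (1).

The remaining terms are $h_kh'_l/\psi$ with $k\ne l$. Expand both factors by (9) and average over the other $r-2$ positions. Each resulting coefficient depends only on $(X,X',\tau')$ in position $k$ and on $(X,X',\tau)$ in position $l$. Split according to the at most 144 joint values of these variables. This gives the last sum in the lemma, with functions of the form
$$U_e=\mathbf 1\{(X,X',\tau')=v_e\}\,\bar\varphi_j(\zeta g),\qquad U'_e=\mathbf 1\{(X,X',\tau)=v'_e\}\,\bar\varphi_{j'}(\zeta'g').$$
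These are invisible. By (8) and (9), $\sum_e|b_{t,e}|\le C\Delta r^2\cdot\lambda^2r^3\le Ccr^{-4}$. This proves (2).

**The fixed point.** For $t\in\mathcal T$, let
$$\Theta_t(\sigma)=w(X,X')\iint e^{B_t}\,d\nu_\tau\,d\nu_{\tau'}.$$
This is real, because $(g,g')\mapsto(-g,-g')$ conjugates both the integrand and the measures. It is continuous in $t$. By part (1) and (5), it differs from $w(X,X')P(\tau)P(\tau')$ by at most $Ccr^{-5}$. Lemma 6 then gives $\Theta_t(\sigma)\ge r^{-2}/C$ for small $c$.

Since $B_t$ vanishes at $g=0$, (5) and the definition of $\nu_{\rm seed}$ give
$$\sum_\tau\Theta_t(X,X',\tau,\tau')=w(X,X')P(\tau'),\qquad\Theta_t(X,X',\text{seed},\tau')=p\,w(X,X')P(\tau').\tag{10}$$
The same identities hold with the two copies exchanged. In particular, $\Theta_t\in\mathcal T$ by Lemma 6. For $\iota=1$, let $t^*$ be a fixed point of $t\mapsto\Theta_t$, which exists by Brouwer's theorem.

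For $\iota=0$, restrict to the compact convex set $\mathcal T_0\subseteq\mathcal T$ of laws under which $(X,X')$ is uniform and independent of $(\tau,\tau')$. Here $\psi=1$. For $t\in\mathcal T_0$, the average $\mathbb E_t^k$ is unchanged by flipping all unprimed labels outside position $k$, and likewise for the primed labels. These flips negate $\kappa_k$ and $\kappa'_k$ respectively.

Since $h_k$ is affine in $\kappa_k$, we may set $\kappa_k=\kappa_k'=0$ when computing $B_t$. After substituting $\zeta=zx_k$, the factor $h_k$ no longer depends on $x_k$, and the same holds for $h'_k$. So $B_t$ does not depend on the labels, and $\Theta_t\in\mathcal T_0$. Take a fixed point $t^*\in\mathcal T_0$. This proves (3).

**Cancellation at the fixed point.** We claim that for every position $k$ and every function $\Phi'$ of the primed labels and types,
$$\mathbb E^k_{t^*}[D\,\Phi']=0.\tag{11}$$

Suppose $\iota=1$, so that $D=-F$ and $X=X'$. Each term of (3) contains a factor $\varepsilon_l$ with $l\ne k$, and it depends on the type in position $l$ only through that factor. By (10), $\varepsilon_l$ has mean zero under $t^*$ given $(X,X',\tau')$ in that position. So the term averages to zero.

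Suppose $\iota=0$. Then $D=\Psi_{\rm lo}-F$ is a sum of monomials $x_S$ with $|S|\ge2$, whose coefficients depend only on the types. Each contains a label $x_l$ with $l\ne k$. Under $t^*\in\mathcal T_0$, this label is uniform and independent of all the other variables. This proves (11).

The same identity holds with the copies exchanged. The factor $1/\psi$ can be absorbed into $\Phi'$, because either $\psi=1$ or $X=X'$. Hence $A_{t^*}=A'_{t^*}=0$ and $Q_{t^*}=0$. The first derivative of $Q_t$ at $t^*$ also vanishes, since each of its terms averages all positions but one under $t^*$.

Taylor's theorem, with (4), (8) and (9), now gives
$$|Q_t|\le C\Delta\lambda^2r^4\cdot r^2\eta^2,\qquad|A_t|\le C\Delta\lambda^2r^{9/2}\cdot r\eta|g|,$$
and the same bound for $A'_t$ with $g'$ in place of $g$. Since $\Delta\lambda^2\le cr^{-9}$, this proves (4). ∎

## B Discussions

### B.1 Comparison with other evidence of hardness

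Low-degree methods reach the KS threshold exactly. [Kun24] treats testing in hypergraph models, and [SW25] treats estimation in graph models. Extending such bounds to all efficient algorithms requires a conjecture about the power of low-degree polynomials, as in [DHSS25]. Theorem 2 loses a factor polynomial in $r$, but its assumption concerns one fixed problem, which has no pairwise correlations and no KS threshold.

Reductions from planted clique and its variants give hardness for several community detection problems [HWX15, BB20]. The hard regimes in those works have parameters that vary with $n$. Here the degree, the hyperedge size and the number of communities are all constant.

### B.2 Further directions

**The remaining polynomial factor.** We have not optimized the exponent in Theorem 2. Some loss appears inherent in this construction, although we do not prove this. Revealing many more than $n/r$ labels makes the low-order coefficients large, while revealing fewer makes the correction (3) easier to detect. Reaching the KS threshold itself would establish the gap for every $r\ge7$ and large $d$.

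**Small degrees.** Part (c) of the reduction spends a separate sample on each Fourier term, which forces $|\lambda|$ to be exponentially small in $r$. Planted hypergraph 2-coloring and strongly assortative models fall outside (1). Starting from a planted constraint satisfaction problem with a general pairwise independent predicate might cover more of this range.
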